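# No Fixed Polynomial Vocabulary Keeps Flat Belief Formulas Compact under Deterministic Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Amir and Chang asked whether flat formulas (CNF or DNF) over polynomially many propositions must grow exponentially when they track deterministic actions. We show that they must, whenever the propositions are functions of the current state and the action model that are fixed before the execution. The functions may be arbitrary. Our example has two fluents and $n$ unknown 1:1 actions. For any vocabulary of $N$ propositions, $n\le N\le 2^{n-13}$, a run of $O(Nn\log n)$ random actions and one observation yields, with high probability, a belief state that needs $\Omega(2^n/N)$ clauses or terms. This is tight up to a constant factor. The bound also holds in variants with known actions and $n+2$ fluents, and with every fluent observed every second step.

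Approximation does not help. In the same example, a filter that weakens its belief to $M$ clauses at every step needs $\Omega(2^n/(NM))$ observations to identify a model that exact filtering identifies from $2n$. This is tight up to a factor $O(n)$ once $N$ and $M$ exceed a constant multiple of $n$. We also obtain exponential bounds for STRIPS actions with one added conditional effect, and for formulas that mention a limited number of past states. CNF encodings with unrestricted existential variables are not covered.

## 1. Introduction

An agent that sees only part of its world must keep track of many possibilities at once. If it does not know what its actions do, each possibility is a pair of a state and an action model. Simultaneous Learning and Filtering (SLAF), introduced by Amir and Chang (2008), maintains the set of these pairs as a propositional formula. CNF is a convenient form for this formula because SAT solvers answer queries about it directly.

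Amir and Chang keep the formula small for STRIPS actions that always succeed. For actions that map states 1:1 they give an update that is linear in the formula's size, and they suggest controlling that size by approximation in $k$-CNF. They leave the general case open (end of their Section 3.2). With deterministic actions, must a flat representation that uses polynomially many propositions grow exponentially for some starting belief state and action sequence?

The difficulty lies in the choice of propositions. If they must be the fluents themselves, actions that compute a parity give an immediate exponential bound. That bound reflects a poor vocabulary, and propositions for the partial sums remove it. Counting belief states does not answer the question either. A belief state reached in polynomially many steps has a short description, namely the trace, and it has a small circuit (Shahaf & Amir, 2007).

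The main contribution of this paper is a lower bound for every vocabulary whose propositions are functions of the current state and the action model. The designer may even prepare $2^N$ vocabularies of $N$ propositions and select one after seeing the trace. In a domain with $2^n$ candidate models, $O(Nn\log n)$ uniformly random actions force $\Omega(2^n/N)$ clauses or terms. A suitable vocabulary expresses *every* belief state of that domain in size $O(2^n/N)$. Thus, random exploration reaches the worst possible flat size, up to a constant factor.

We then examine the two tractable classes of Amir and Chang. For STRIPS, one known action with one conditional effect suffices for exponential growth. For 1:1 actions, we determine how much CNF approximation loses in our example. A filter limited to $M$ clauses rules out only $O(NM)$ models per observation, even with unlimited computation. For polynomial $N$ and fixed $k$, a $k$-CNF filter therefore retains almost all models after exponentially many observations.

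Our results have two limits. The number of steps that we need grows with $N$. Also, auxiliary propositions must have a meaning in terms of the model and the states, although this meaning may involve most of the past. Section 6.2 shows that removing either limit would give lower bounds in complexity theory that, to our knowledge, are open.

Section 2 defines the representations and our example. Section 3 gives the main bound, Section 4 treats STRIPS, and Section 5 treats approximation. Section 6 extends the bound to past states, and Section 7 compares our results with earlier work. Proofs appear in the appendix.

## 2. Flat Representations for SLAF

A *domain* consists of a set $\mathcal P$ of fluents, a set $\mathcal A$ of actions, and a set $\mathcal R$ of deterministic action models. A state is a truth assignment to $\mathcal P$, and $R(s,a)$ is the result of action $a$ in state $s$ under model $R$. Let $\Omega$ be the set of all pairs $\langle s,R\rangle$. A *transition belief state* is a set $\rho\subseteq\Omega$.

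**Definition 2.1 (SLAF; Amir & Chang, 2008)** *For an action $a$ and an observation $o$,*
$$SLAF[a,o](\rho)=\{\langle R(s,a),R\rangle \mid \langle s,R\rangle\in\rho,\ R(s,a)\models o\}.$$
*A step with no observation has $o=\mathit{TRUE}$. A* trace *is a sequence of steps, applied in order.*

A formula is *flat* if it is in CNF or DNF (see Darwiche & Marquis, 2002). Its *size* is its number of clauses or terms.

**Definition 2.2** *A* vocabulary *of size $N$ is any map $g:\Omega\to\{0,1\}^N$. A formula $\varphi$ over $N$ propositions* represents *the belief state $\{\omega\in\Omega\mid g(\omega)\models\varphi\}$. An $N$-*library *is a set of at most $2^N$ vocabularies of size $N$.*

Smaller vocabularies are padded to size $N$. The map $g$ need not be efficiently computable. The formula may behave arbitrarily outside the image of $g$, so all background axioms are free.

The definition includes the transition belief formulas of Amir and Chang: let $g$ select, for each pair, an interpretation that satisfies their theory of that pair. A library also lets an algorithm introduce new propositions during execution, provided that the definitions in use at any time fit in $N$ bits.

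**Definition 2.3 (Swap domain)** *The domain $D_n$ has two fluents, $p$ and $q$. Identify the states $pq=11,10,01$ with $0,1,-1\in\mathbb F_3$. Every action fixes the state $00$. There are $n+3$ actions:*

- *For $c\in\mathbb F_3$, the known action $b_c$ maps $s$ to $s+c$.*
- *For $1\le i\le n$, the unknown action $a_i$ either exchanges $p$ and $q$ or does nothing.*

*The models are $R_x$ for $x\in X=\{1,-1\}^n$, where $a_i$ maps $s$ to $x_is$. The starting belief state is $\rho_0=\{\langle 0,R_x\rangle\mid x\in X\}$.*

All of these actions are 1:1. For an action sequence $w$, we write $w_x(s)$ for the state reached from $s$ under $R_x$. *Random actions* are drawn independently and uniformly from $\mathcal A$.

**Example 2.4** *The sequence $w=b_1,a_1,b_1,a_2$ gives $w_x(0)=x_1x_2+x_2$. An agent that now observes state $0$ learns that $a_1$ exchanges the fluents. It learns nothing about $a_2$.* □

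We use two variations, which can be combined.

**Known actions.** Store $x$ in $n$ additional hidden fluents that never change. There is now one known model over $n+2$ fluents, and each action involves at most three of them.

**Frequent observations.** Add a second copy of every fluent, initially false. Each action operates on each copy as before and then exchanges the two copies. Actions remain 1:1. The all-false copy stays all-false, and it is observed after every step. Thus, every fluent is observed every second step. An "observation of $p,q$" refers to the other copy.

In each variation, the pairs of $D_n$ embed into the new pairs by a map that depends only on the time. These maps commute with the actions, and the extra observations hold throughout their images. Composing a vocabulary with the embedding gives a vocabulary for $D_n$. Our proofs evaluate formulas at times fixed in advance, so our lower bounds for $D_n$ hold for both variations.

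For results about $D_n$ we assume $n\le N\le 2^{n-13}$, which implies $n\ge18$, and we set
$$m=\lceil (n+3)\ln(4n)\rceil,\qquad L=24N(m+n+3)=O(Nn\log n).$$

## 3. Exact Representation of 1:1 Actions

A vocabulary offers only $3^N$ nontrivial clauses, and the set of models that each one excludes is fixed before the agent acts. We show that after a random sequence, every large set of this kind contains a model that is still possible. Hence, only clauses that exclude few models can be used.

A set $Z$ *splits* a set $Y$ if $Y$ has elements both inside and outside $Z$.

**Lemma 3.1 (Splitting)** *Fix $u,v:X\to\mathbb F_3$. Let $w$ consist of $L$ random actions, and let $Z=\{x\mid w_x(u(x))=v(x)\}$.*

1. *For every fixed $Y\subseteq X$ with $|Y|\ge64N$, the probability that $Z$ does not split $Y$ is at most $3(2/3)^{8N}$.*
2. *For all $x\ne x'$ and $s,s'\in\mathbb F_3$, we have $\Pr[w_x(s)=w_{x'}(s')]\le1/2$.*

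PROOF See Appendix A.1. □

**Lemma 3.2 (Covering)** *In the same setting, fix $h:X\to\{0,1\}^N$. Except with probability $6\cdot8^{-N}$, every flat $\varphi$ with $\{x\mid h(x)\models\varphi\}=Z$ has size at least $2^{n-13}/N$.*

PROOF See Appendix A.2. □

**Theorem 3.3 (Flat growth)** *Fix an $N$-library for $D_n$ and any $T\ge L$. Execute $T$ random actions from $\rho_0$ and then observe $p,q$. With probability at least $1-2^{-N}$, the following holds for each of the three possible observations. Every flat formula that represents the resulting belief state, in any vocabulary of the library, has size at least*
$$2^{n-13}/N.$$

PROOF See Appendix A.3. □

Take the variation with known actions and $N=n^c$, for a constant $c\ge1$. After $T=L$ steps the size is at least $2^{|\mathcal P|-O(\log|\mathcal P|)}$, which is $2^{\Omega(T^{1/(c+2)})}$. A circuit of size $O(T)$ represents the same belief state. This answers the question of Amir and Chang for the representations of Definition 2.2.

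The agent need not be told anything about the special form of $D_n$.

**Corollary 3.4** *Consider two fluents and $n+3$ actions that are known only to be 1:1. Fix an $N$-library for this domain. Observe the state, execute $T\ge L$ random actions, and observe the state again. Whatever the true model is, with probability at least $1-2^{-N}$ every flat representation of the belief state in the library has size at least $2^{n-13}/N$.*

PROOF See Appendix A.3. □

The size bound in Theorem 3.3 is optimal up to its constant.

**Theorem 3.5** *If $N\ge2n+4$, there is a vocabulary of size $N$ for $D_n$ in which every belief state has a CNF and a DNF of size at most $2^{n+4}/N$.*

PROOF See Appendix A.4. □

The number of steps is optimal up to a factor $O(n\log^2n)$. As long as $3(n+3)^T\le2^N$, a library can hold one vocabulary per trace, with a single proposition for the resulting belief state.

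## 4. STRIPS Actions with One Conditional Effect

For STRIPS actions that always succeed, the formula of Amir and Chang grows polynomially with the trace. We now add one known conditional effect.

The *latch domain* has fluents *armed* and *fired*, and a model $R_x$ for each $x\in\{0,1\}^n$. Its actions are the following.

- For $1\le i\le n$ and $c\in\{0,1\}$, the unknown STRIPS action $a_{i,c}$ has no precondition. It has no effect in models with $x_i=c$, and it causes $\neg\mathit{armed}$ in the others.
- The known action *arm* causes *armed*.
- The known action *fire* causes *fired* if *armed* holds.

Initially all models are possible, and the state is $\mathit{armed}\wedge\neg\mathit{fired}$. One can also regard *fire* as a STRIPS action whose failure is unobserved and leaves the state unchanged.

**Theorem 4.1** *Let $N\ge1$ and $0<\varepsilon<1$, and suppose that $\ell=\lceil\varepsilon^{-1}\log_2(6N)\rceil\le n$. For every $N$-library for the latch domain there is a sequence of at most $(\ell+2)(6N)^{1/\varepsilon}$ actions such that, in every vocabulary of the library:*

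1. *if the sequence ends with the observation $\mathit{fired}$, every CNF for the belief state has size at least $2^{(1-\varepsilon)n-1}$;*
2. *if it ends with the observation $\neg\mathit{fired}$, every DNF for the belief state has size at least $2^{(1-\varepsilon)n-1}$.*

PROOF See Appendix A.5. □

Unlike Theorem 3.3, this theorem makes no claim about frequent observations.

## 5. Approximate Formula Update

An exact formula might be large only because it records unimportant details. We therefore consider filters that may weaken their formula at every step.

**Definition 5.1** *A* safe $M$-clause filter *over a library chooses, at each time $t$, a vocabulary from the library and a CNF of size at most $M$. The choice may depend on the trace so far and on private random bits. The represented belief states $B_t$ must satisfy*
$$B_0\supseteq\rho_0,\qquad B_t\supseteq SLAF[a,o](B_{t-1}),$$
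*where $a,o$ is step $t$. The filter* retains *a model if that model occurs in a pair of $B_t$.*

This is the stepwise guarantee in Theorems 4.4 and 5.7 of Amir and Chang. It covers every rule for dropping or weakening clauses after an exact update, with no limit on computation. It excludes a learner that restores discarded information from a stored trace.

An *episode* consists of $L+1$ random actions, with $p,q$ observed after the last one.

**Theorem 5.2 (Size versus observations)** *Run consecutive episodes in $D_n$ under any true model.*

1. *With probability at least $1-2^{-n}$, exact SLAF retains only the true model after $2n$ episodes.*
2. *Fix a safe $M$-clause filter over an $N$-library, $M\ge1$. With probability at least $1-2^{-N}$, for every $j$ it retains at least $2^n-192NMj$ models after $j$ episodes.*
3. *If $N\ge2n+4$ and $M\ge8n+8$, there is a safe $M$-clause filter over one vocabulary of size $N$ that, with probability at least $1-2^{-n}$, retains only the true model after $O(n+n2^n/(NM))$ episodes.*

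PROOF See Appendix A.6. □

The filter in Part 3 tests the models in batches. Thus, no safe CNF filter improves on exhaustive search in this domain by more than a factor $O(n)$.

A $k$-CNF has at most $(2N+1)^k$ distinct clauses, so Part 2 has the following consequence.

**Corollary 5.3** *Let $k$ be fixed and $N$ polynomial in $n$. With probability at least $1-2^{-N}$, a safe $k$-CNF filter over an $N$-library for $D_n$ retains a $1-2^{-\Omega(n)}$ fraction of the models after $\lfloor2^{n/2}\rfloor$ episodes. The same holds in the four-fluent variation, where all actions are 1:1 and every fluent is observed every second step.*

## 6. Building on Our Results

### 6.1 Propositions about the Past

SAT encodings often keep copies of fluents from earlier times. Keeping all of them gives a CNF of size $O(T)$ for $D_n$. We show that a small flat formula cannot ignore any long stretch of the past.

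A *window* is a time interval $[t,t+L]\subseteq[0,T]$. An *outline* for this window lists a model, the actions outside the window, and a state for each time in $[0,t]\cup[t+L,T]$. An outline need not come from a real execution. A *history vocabulary* consists of a window and any map from its outlines to $\{0,1\}^N$.

A formula in such a vocabulary *describes* a trace if two conditions hold.

1. It is satisfied by the outline of every execution that starts in $\rho_0$ and agrees with the trace.
2. Whenever it is satisfied by an outline whose actions agree with the trace, the final state and model of that outline form a pair in the belief state.

The formula need not determine the past states exactly. For example, both conditions hold if we unroll the transition axioms and eliminate the fluents inside the window.

**Theorem 6.1** *Theorem 3.3 holds for any fixed set of at most $2^N$ history vocabularies, with "describes the trace" in place of "represents the resulting belief state".*

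PROOF See Appendix A.7. □

**Corollary 6.2** *Fix $N$ propositions that are arbitrary functions of the model, the final state, and $K$ earlier states. Suppose that $T\ge(K+1)L$ and $(T+1)^K\le2^N$. For the random trace of Theorem 3.3, with probability at least $1-2^{-N}$ every flat formula that describes it has size at least $2^{n-13}/N$. This holds even if the $K$ earlier times are chosen after seeing the trace.*

PROOF Any $K$ times miss the interior of one of the windows $[jL,(j+1)L]$, $0\le j\le K$. Each choice of times therefore gives a history vocabulary. There are at most $(T+1)^K$ choices. □

For polynomial $K\ge1$ and large $n$, the hypotheses hold with any polynomial $N\ge Kn$ and $T=(K+1)L$.

### 6.2 What Remains Open

**Unrestricted auxiliary variables.** A CNF $\varphi$ *encodes* a belief state of $D_n$ if $\exists y.\varphi(p,q,x,y)$ defines it. Here the variables $y$ have no prescribed meaning. Our bounds do not cover all such encodings, and the next observation indicates why.

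Let $\mathrm{Cons}(w,e,x)$ be the polynomial-time predicate $w_x(0)=e$, for sequences $w$ of length $T$.

**Proposition 6.3** *Suppose that $\mathrm{Cons}$ has a deterministic branching program with $Q$ nodes in which every computation makes at most $r\ge1$ queries to $x$. Then every belief state in Theorem 3.3 has a CNF encoding with $(r+1)\lceil\log_2Q\rceil$ auxiliary variables and $O(rQ\log Q)$ clauses.*

PROOF See Appendix A.8. □

Suppose that one proved a bound of $2^{\Omega(n)}$ clauses for encodings with $n^3+n$ auxiliary variables, at some polynomial $T$. Branching programs for $\mathrm{Cons}$ that read each input bit at most $n$ times would then need $2^{\Omega(n)}$ nodes. We know of no such bound for a polynomial-time predicate when the number of reads is a fixed power of the input length. The bounds of Borodin, Razborov, and Smolensky (1993), for example, allow logarithmically many reads.

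**A horizon independent of $N$.** Suppose that one polynomial $T$ forced superpolynomial CNF size in every polynomial vocabulary. Then $\mathrm{Cons}$ would have no polynomial-size expression
$$\textstyle\bigwedge_i\bigvee_j\big(A_{ij}(w,e)\wedge G_{ij}(x)\big)$$
with arbitrary predicates $A_{ij},G_{ij}$, because $p$, $q$ and the $G_{ij}$ would form a vocabulary with small CNFs. This would be an explicit lower bound at the second level of the communication hierarchy of Babai, Frankl, and Simon (1986). To our knowledge, no such bound is known.

## 7. Comparison with Related Work

Amir and Russell (2003) give compact filters for several classes of known actions, and Amir and Chang (2008) extend this approach to learning. Shahaf and Amir (2007) handle all deterministic domains with circuits that grow linearly in the trace. Theorem 3.3 shows that no fixed polynomial vocabulary gives flat formulas a comparable guarantee.

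Lower bounds for flat formulas over the original variables are classical. Miltersen, Radhakrishnan, and Wegener (2005) determine the blow-up between CNF and DNF in that setting. Theorem 4.1 gives a blow-up that survives a change of vocabulary. Emdin, Kulikov, Mihajlin, and Slezkin (2022) show that encoding parity with $s$ existential variables takes $\Omega(2^{n/(s+1)}/n)$ clauses. Their variables are unrestricted, but the bound is trivial for $s\ge n$, so their result and ours are incomparable. Krapivin, Przybocki, and Subercaseaux (2026) bound encoding size by counting. In our setting, counting cannot give a bound beyond the description length of the trace.

Our vocabularies are the *help functions* of circuit complexity. Cai (1990) treats constant-depth circuits with fewer than $n$ help functions. Arvind and Srinivasan (2010) allow polynomially many and ask for a hard function computable in exponential time. Filmus, Ishai, Kaplan, and Kindler (2020) treat inner product when the preprocessing of one input barely lengthens it. For flat formulas, combining the results of Forster (2002) and of Klivans and Servedio (2004) shows that some parity needs size $2^{\Omega(n/(N^{1/3}\log N))}$, which is trivial for $N\ge n^3$. Our result concerns depth two only. There it is optimal for every polynomial $N\ge2n+4$, and the hard function is computed by a short random program on three states.

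Several ingredients of our proofs are known. Barrington (1985) related permutation programs of width three to sums of parities modulo 3. Razborov (1988) and Savický (1998) showed that short random formulas imitate random functions on small sets, and combined this with union bounds. Lemma A.1 is a form of the uncertainty inequality for finite groups (cf. Meshulam, 1992). Theorem 3.5 uses a decomposition in the style of Lupanov (1958).

Giapitzakis, Fountoulakis, Nichani, and Lee (2025) study automata whose letters either transpose two states or do nothing. They show that random words decorrelate pairs of such automata, which gives statistical-query lower bounds as the number of states grows. We keep three states and control $64N$ models jointly. Raz (2016) shows that learning parities with small memory requires exponentially many examples. In Theorem 5.2 polynomial memory suffices, since a learner can store $2n$ episodes. The cost there comes from the form of the representation.

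## 8. Conclusions

Determinism does not keep flat belief formulas small in any fixed polynomial vocabulary. Two fluents and random 1:1 actions already force size $\Theta(2^n/N)$ under the best choice of $N$ propositions. The bound survives frequent observation and limited reference to past states. Safe CNF approximation avoids the large formula only at the cost of exponentially many observations. Whether unrestricted existential variables can keep the formula small remains open.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.1: Random Actions Split Large Sets

For $I\subseteq[n]$, let $\chi_I(x)=\prod_{i\in I}x_i\in\mathbb F_3$.

**Lemma A.1** *Let $Y\subseteq X$ be nonempty, and let $V$ be a subspace of $\mathbb F_3^Y$. For a uniformly random $I\subseteq[n]$, we have $\Pr[\chi_I|_Y\in V]\le\dim V/|Y|$.*

PROOF The indicator function of $y\in X$ is $\prod_i(1+y_ix_i)/2$. Hence, the vectors $\chi_I|_Y$ span $\mathbb F_3^Y$. Choose sets $I_1,\dots,I_{|Y|}$ that give a basis.

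Coordinatewise multiplication by $\chi_J$ is invertible, so for every $J$ the sets $I_k\triangle J$ also give a basis. At most $\dim V$ vectors of a basis lie in $V$. Average this count over a uniform $J$, and note that each $I_k\triangle J$ is uniform. □

**Lemma A.2** *Let $I$ be the set of indices $i$ such that $a_i$ occurs an odd number of times among $m$ random actions. Then $\Pr[I=J]\le\frac{17}{15}2^{-n}$ for every $J$.*

PROOF For a set $H\subseteq[n]$ of size $k$, we have $\mathbb E(-1)^{|I\cap H|}=(1-\frac{2k}{n+3})^m$. Fourier inversion gives
$$2^n\Pr[I=J]\le1+\sum_{k=1}^n\binom nk\Big|1-\frac{2k}{n+3}\Big|^m .$$
Put $k'=\min(k,n+3-k)\ge1$. Then $\binom nk\le n^{k'}$, and
$$\Big|1-\frac{2k}{n+3}\Big|^m\le e^{-2k'm/(n+3)}\le(16n^2)^{-k'}.$$
Each value of $k'$ arises at most twice. The total is therefore at most $1+2\sum_{k'\ge1}16^{-k'}=17/15$. □

**Proof of Lemma 3.1.** Number the positions of $w$ backward, so that position 1 is executed last. The *skeleton* of $w$ is obtained by erasing the subscripts of the $b$ actions. Let $I_t$ be the set of indices $i$ such that $a_i$ occurs an odd number of times at positions below $t$. If position $t$ holds a $b$ action, let $c_t$ be its subscript. Then
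$$w_x(s)=\chi_{I_{L+1}}(x)\,s+\beta(x),\qquad \beta=\sum_{t\text{ holds a }b}c_t\,\chi_{I_t}.\tag{1}$$

Fix a nonempty $Y\subseteq X$. Let $V$ be the span of the vectors $\chi_{I_t}|_Y$ over the positions $t$ that hold a $b$ action. Given the skeleton, the $c_t$ are independent and uniform, so $\beta|_Y$ is uniform on $V$.

Divide the positions into $24N$ consecutive rounds of length $m+n+3$. Let $V_j$ be the span of the vectors contributed by the first $j$ rounds. Condition on the rounds before round $j$.

The last $n+3$ positions of round $j$ contain no $b$ action with probability at most $e^{-3}$. Otherwise, condition on these positions too, and let $t$ be the first of them that holds a $b$ action. The set $I_t$ is the symmetric difference of a fixed set and the set of Lemma A.2 for the first $m$ positions of the round. If $\chi_{I_t}|_Y\notin V_{j-1}$, then $V_j\neq V_{j-1}$. Lemmas A.1 and A.2 therefore give
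$$\Pr[V_j=V_{j-1}\mid\text{earlier rounds}]\le e^{-3}+\frac{17}{15}\cdot\frac{\dim V_{j-1}}{|Y|}.\tag{2}$$

*Part 1.* Put $d=8N$, so that there are $3d$ rounds. By passing to a subset, assume $|Y|=8d$. Call round $j$ *wasted* if $\dim V_{j-1}<d$ and $V_j=V_{j-1}$. By (2), each round is wasted with conditional probability at most $e^{-3}+17/120<1/4$.

If $\dim V<d$, at least $2d$ rounds are wasted. This has probability at most $\binom{3d}{2d}4^{-2d}\le2^{-d}$.

Now fix a skeleton with $\dim V\ge d$. Some $d$ coordinates give a projection of $V$ onto $\mathbb F_3^d$. At these $d$ points, the values of $\beta$ are independent and uniform. By (1), the points belong to $Z$ independently, each with probability $1/3$. In total, the probability that $Z$ does not split $Y$ is at most
$$2^{-d}+(1/3)^d+(2/3)^d\le3(2/3)^d.$$

*Part 2.* Take $Y=\{x,x'\}$. While the dimension is below 2, a round fails to increase it with conditional probability at most $e^{-3}+17/30<2/3$. If $\dim V<2$, then rounds 1–7 all fail or rounds 8–14 all fail. This has probability at most $2(2/3)^7<1/6$. If $\dim V=2$, then by (1) the two final states agree with probability $1/3$. The total is at most $1/2$. □

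### A.2 Proof of Lemma 3.2: Covering by Small Cells

A *cell* is a set $\{x\mid h(x)\models\tau\}$ for a term $\tau$. There are at most $3^N$ nonempty cells. Since $3(2/3)^8<1/8$, Lemma 3.1 shows that, except with probability $3\cdot8^{-N}$, the set $Z$ splits every cell that has at least $64N$ points.

Let $E$ be the event that $Z$ or $X\setminus Z$ has fewer than $2^{n-7}$ points. Independently of $w$, draw a set $Y$ of $64N$ points of $X$ uniformly without replacement. At least $2^{n-1}$ points are available at each draw. Given any $w$ in $E$, each draw therefore avoids the smaller side with conditional probability at least $63/64$. So $Y$ is unsplit with probability at least $(63/64)^{64N}\ge(7/8)^{8N}$. Averaging Lemma 3.1 over $Y$ gives
$$\Pr[E]\,(7/8)^{8N}\le3(2/3)^{8N}.$$
Thus, $\Pr[E]\le3(16/21)^{8N}\le3\cdot8^{-N}$.

Suppose that neither bad event occurs. The terms of a DNF for $Z$ give cells that lie inside $Z$ and cover it. The negated clauses of a CNF for $Z$ give cells that lie inside $X\setminus Z$ and cover it. In both cases the cells are unsplit, so each has fewer than $64N$ points. At least $2^{n-7}/(64N)=2^{n-13}/N$ of them are needed. □

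### A.3 Proofs of Theorem 3.3 and Corollary 3.4: Flat Growth

Condition on the first $T-L$ actions, and let $u(x)$ be the state that they reach under $R_x$. Fix an observed state $e$ and a vocabulary $g$. Put $v(x)=e$ and $h(x)=g(\langle e,R_x\rangle)$.

The belief state is $\{\langle e,R_x\rangle\mid x\in Z\}$, so every formula that represents it satisfies $\{x\mid h(x)\models\varphi\}=Z$. Apply Lemma 3.2 to each $e$ and $g$. The failure probability is at most $3\cdot2^N\cdot6\cdot8^{-N}\le2^{-N}$. This proves the theorem.

For the corollary, fix the two observed states. Choose three states that include both, and identify them with $\mathbb F_3$ so that the starting state is $0$. The maps $s\mapsto s+c$ and $s\mapsto x_is$, with the fourth state fixed, define 1:1 models $R_x$.

A formula for the whole belief state must be correct on the pairs $\langle e,R_x\rangle$, whether or not the true model is among the $R_x$. The argument above therefore applies. There are 16 pairs of observed states, and $16\cdot2^N\cdot6\cdot8^{-N}\le2^{-N}$. □

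### A.4 Proof of Theorem 3.5: A Matching Vocabulary

Let $\kappa=\lfloor\log_2(N/2)\rfloor$, so that $N/4<2^\kappa\le N/2$. Write $x=(y,z)$, where the *suffix* $z$ consists of the last $\kappa$ coordinates and $y$ is the *prefix*. Use the propositions $p$ and $q$, one proposition for each coordinate of $y$, and one proposition for each possible value of $z$. There are at most $n+2+N/2\le N$ of them.

Let $\rho$ be a belief state. For each state $s$ and prefix $y$, write one clause with three parts: the state differs from $s$, or the prefix differs from $y$, or the suffix is some $z$ with $\langle s,R_{(y,z)}\rangle\in\rho$. These $4\cdot2^{n-\kappa}<2^{n+4}/N$ clauses represent $\rho$. Negating the CNF for $\Omega\setminus\rho$ gives a DNF. □

### A.5 Proof of Theorem 4.1: The Latch Domain

For a set $I$ of $\ell$ indices and $c\in\{0,1\}^I$, a *probe* executes $a_{i,c_i}$ for each $i\in I$, then *fire*, and then *arm*. The probe sets *fired* exactly when $x$ lies in the subcube $x|_I=c$.

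Execute $2^{\ell-1}\le(6N)^{1/\varepsilon}$ independent, uniformly random probes, and let $U$ be the union of their subcubes. At the end *armed* holds, and *fired* holds exactly when $x\in U$. Also, $|U|\le2^{\ell-1}2^{n-\ell}=2^{n-1}$.

Fix $Y\subseteq\{0,1\}^n$ with $|Y|\ge2^{\varepsilon n}$, and let $Y_I$ be its projection to $I$. Shearer's inequality (Chung, Graham, Frankl, & Shearer, 1986) states that
$$\prod_{|I|=\ell}|Y_I|\ \ge\ |Y|^{\binom{n-1}{\ell-1}}.$$
By the inequality of arithmetic and geometric means, $\mathbb E_I|Y_I|\ge|Y|^{\ell/n}\ge2^{\varepsilon\ell}\ge6N$. A random subcube thus meets $Y$ with probability at least $6N/2^\ell$. Consequently, $\Pr[U\cap Y=\emptyset]\le e^{-3N}$.

Consider the cells $\{x\mid g(\langle s,R_x\rangle)\models\tau\}$, where $g$ is in the library, $s$ is one of the two possible final states, and $\tau$ is a term. At most $2\cdot6^N$ of them are nonempty, and $2\cdot6^Ne^{-3N}<1$. So for some choice of probes, every cell disjoint from $U$ has fewer than $2^{\varepsilon n}$ points.

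The negated clauses in Part 1 give cells that are disjoint from $U$ and cover its complement. The terms in Part 2 do the same. Either way, at least $2^{n-1}/2^{\varepsilon n}$ cells are needed. □

### A.6 Proof of Theorem 5.2: Size versus Observations

*Part 1.* Fix a false model, and condition on the trace through the first action of an episode. By Lemma 3.1(2), the model predicts the observation at the end of that episode with probability at most $1/2$. It therefore survives $2n$ episodes with probability at most $2^{-2n}$. Take a union bound over the models.

*Part 2.* Let $e_j$ be the state observed after episode $j$, with $e_0=0$. Define
$$W_j=\{x\mid\langle e_j,R_x\rangle\in B_{j(L+1)}\},$$
so that $W_0=X$. Condition on the trace and the filter's choices through episode $j$. This fixes $W_j$ and $e_j$. Let $w$ be the next $L$ actions.

For a vocabulary $g$, a clause $C$, and $s\in\mathbb F_3$, put
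$$Y(g,C,s)=\{x\in W_j\mid g(\langle s,R_x\rangle)\text{ falsifies }C\}.$$
These sets do not depend on $w$, and at most $3\cdot6^N$ triples give a nonempty set. Apply Lemma 3.1(1) with $u\equiv e_j$ and $v\equiv s$. Except with probability $9\cdot6^N(2/3)^{8N}\le9\cdot4^{-N}$, every $Y(g,C,s)$ with at least $64N$ points contains an $x$ with $w_x(e_j)=s$. Assume that this holds.

Let $g$ and $\varphi$ be the filter's choice after $w$. By safety, the represented belief state contains $\langle w_x(e_j),R_x\rangle$ for every $x\in W_j$. Hence, $|Y(g,C,s)|<64N$ for every clause $C$ of $\varphi$ and every $s$. It follows that, for all but at most $192NM$ elements $x$ of $W_j$, this belief state contains all three pairs $\langle s,R_x\rangle$, $s\in\mathbb F_3$.

The last action of the episode permutes $\mathbb F_3$. It therefore takes one of these three pairs to $\langle e_{j+1},R_x\rangle$, which agrees with the observation. Safety gives $x\in W_{j+1}$. Thus,
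$$|W_{j+1}|\ge|W_j|-192NM.$$

The claim is trivial after $2^n/192$ episodes. A union bound over the earlier episodes gives failure probability at most $(2^n/192)\cdot9\cdot4^{-N}\le2^{-N}$.

*Part 3.* Use the vocabulary of Appendix A.4. Order the prefixes lexicographically, and divide them into consecutive batches of size $\lambda=\lfloor M/8\rfloor$, the last possibly smaller. Give each batch a phase of $2n$ episodes.

The filter updates a set of *tracked* pairs by exact SLAF. At the start of a phase the state $e$ is known, and the filter starts tracking $\langle e,R_x\rangle$ for each $x$ whose prefix is in that batch. Its belief state consists of the tracked pairs and all pairs in batches that have not begun. This is safe, because the pairs dropped at the start of a phase contradict the observation just made or lie outside $\rho_0$.

If a false model survives its own phase, then two things can happen. If at most one model from the finished phases remains, the filter continues. Otherwise, it switches to $\mathit{TRUE}$ permanently. By the argument for Part 1, with probability at least $1-2^{-n}$ no false model survives its phase, and then the switch never occurs.

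Before any switch, the tracked pairs involve only the current batch and at most one earlier prefix. These prefixes need four clauses each, as in Appendix A.4. The other prefixes of finished batches form at most two lexicographic intervals. Each interval is a union of at most $2n$ subcubes, and one clause excludes each subcube. The total is at most $4(\lambda+1)+4n\le M$.

There are $\lceil2^{n-\kappa}/\lambda\rceil=O(1+2^n/(NM))$ phases. If no false model survives its phase, only the true model remains at the end. □

### A.7 Proof of Theorem 6.1: History Vocabularies

Fix a history vocabulary $g$ with window $[t,t+L]$, and fix an observed state $e$. Condition on the actions outside the window, and let $w$ be the actions inside it.

For each $x$, build an outline $\omega(x)$ with model $R_x$ as follows. Run forward from state $0$ to time $t$, reaching a state $u(x)$. Run backward from state $e$ at time $T$ to time $t+L$, reaching a state $v(x)$. The backward run is well defined because the actions permute $\mathbb F_3$. None of $\omega,u,v$ depends on $w$.

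Let $\varphi$ describe the trace. If $w_x(u(x))=v(x)$, then $\omega(x)$ is the outline of an execution that agrees with the trace, so it satisfies $\varphi$. Otherwise, the unique execution under $R_x$ does not end in $e$. Then $\langle e,R_x\rangle$ is outside the belief state, so $\omega(x)$ falsifies $\varphi$.

Thus, Lemma 3.2 applies with $h(x)=g(\omega(x))$. The union bound of Appendix A.3 completes the proof. □

### A.8 Proof of Proposition 6.3: Encodings from Branching Programs

Fix $w$ and $e$, and bypass all nodes that query them. Every computation now reaches a sink within $r$ steps. Let each sink loop to itself.

Introduce $r+1$ blocks of $\lceil\log_2Q\rceil$ variables, each naming a node. Unit clauses set the first block to the start node, the last block to the accepting sink, and $p,q$ to $e$.

For each of the first $r$ blocks, each node, and each value of the bit that the node queries, add $\lceil\log_2Q\rceil$ clauses. They state that if the block names this node and the bit has this value, then the next block names the corresponding successor. For a sink, omit the condition on the bit.

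The resulting formula has $O(rQ\log Q)$ clauses. An assignment to $p,q,x$ extends to a satisfying assignment exactly when the state is $e$ and $\mathrm{Cons}(w,e,x)$ holds. □
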